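\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\nmax}{n^{\max}}

\title{A Short Regret Proof for Heterogeneous Multi-agent Bandits\\
on Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Shan, Ghaffari, Wang, Liu and Hajiesmaili analyze UCB-SBM, a bandit
algorithm for $M$ agents in $C$ clusters that communicate over stochastic block
model graphs. Their main theorem bounds the regret by the burn-in length plus a
term of order $(C/M)\sum_i \log T/\Delta_i$. We prove this inequality from
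three elementary lemmas, with the same leading constant, a smaller additive
term, and arbitrary positive edge probabilities. The proof fixes the graph
sequence and uses only the age of the information that agents hold. It needs no
connectivity estimate, spectral bound or imported lemma. The theorem cannot be
kept verbatim: its conditioning event can have vanishing probability, and one of
the two versions of the algorithm in the source can have linear regret. We
supply a larger event that does have high probability. On both events we prove
the inequality for the version analyzed in the source's appendix, and for the
other version after a repair of its forced-exploration step.
\end{abstract}

\section{Introduction}

In a heterogeneous multi-agent multi-armed bandit (MA-MAB), an arm has different
mean rewards at different agents, and all agents seek the arm whose average mean
is largest. No agent can find this arm alone. Xu et al.~\cite{sbm} let the
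agents communicate over graphs drawn afresh in each round from a stochastic
block model (SBM), and propose the algorithm UCB-SBM. Their most general regret
bound is Theorem~8 of~\cite{sbm}, the last theorem of its Section~6. We call it
the \emph{main theorem}.\footnote{All statements about~\cite{sbm} concern the
arXiv version of February 2025. We have not compared the journal version.}

The argument for that theorem is a long chain. It begins with periodic
connectivity of two families of random graphs, and converts connectivity into
agreement of pull counts through lemmas of~\cite{zhuliu}. It then adapts
from~\cite{xuklabjan} an unbiasedness result, an induction on moment generating
functions, a concentration inequality and a four-case count of pulls. This leads
to our question: \emph{How little does one need to know about the graphs and the
estimators to obtain the regret bound of UCB-SBM?}

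\subsection{Main Contributions}

First, we replace the chain by three observations.
\begin{enumerate}
\item All agents make the same total number of pulls. So if one agent is not far
behind on any arm, then no agent is.
\item The global estimator is a weighted average of past local means. Every
agent has weight $1/M$, and the mean age of the data is bounded.
\item Such an average is a normalized martingale plus a remainder that the
burn-in makes small.
\end{enumerate}
The usual UCB count then finishes the proof. The randomness of the graphs is
handled by one union bound.

Second, we identify two defects of the printed statement and prove the
inequality in spite of them. Its conditioning event need not be likely, so we
also prove the inequality on a larger event that is. Moreover, the source
defines the cluster counts differently in its update rule and in its proof. The
inequality holds under the definition in the proof. Under the other definition
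the regret can be linear, and a standard forced-exploration step restores the
bound. Table~\ref{tab} lists the three cases.

\begin{table}[ht]
\centering\small
\caption{Results for UCB-SBM. The steps and counts are defined in
Section~\ref{sec:alg}.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Forced step & Cluster counts & Regret & Statement\\
\midrule
catch-up & as in the update rule & bound of \cite{sbm}; burn-in independent of gaps
 & Thms.~\ref{thm:path}(a), \ref{thm:main}\\
printed & as in the source's proof & bound of \cite{sbm}
 & Thms.~\ref{thm:path}(b), \ref{thm:main}\\
printed & as in the update rule & can be linear & Prop.~\ref{prop:false}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Paper Organization}
Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:form} fixes the
model. Section~\ref{sec:het} gives the algorithm and the results, and
Section~\ref{sec:con} concludes. Appendix~\ref{app:proof} contains the complete
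proof and Appendix~\ref{app:false} the counterexample.

\section{Related Work}\label{sec:rel}

\paragraph{Heterogeneous Bandits with Consensus}
Gossip\_UCB, due to Zhu, Zhu, Liu and Liu~\cite{gossip}, makes an agent pull an
arm on which it trails the largest count it has heard of. Our catch-up step is
theirs, up to the threshold. The idea of exploiting equal totals of pulls also
appears in the proof of their Lemma~2. They bound the lag at all times by a
first-violation argument. We need the bound only in rounds with an index pull,
where it follows from one summation. Zhu and Liu~\cite{zhuliu} treat
time-varying graphs.

\paragraph{Heterogeneous Bandits on Random Graphs}
The burn-in, the averaging weights and the bounded-delay event originate with Xu
and Klabjan~\cite{xuklabjan}. The closest later work is by Liu, Qiu, Yang and
Xu~\cite{gse}. For Erd\H{o}s--R\'enyi graphs with any link probability $p>0$,
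they obtain per-agent regret $O(\sum_i\log T/(M\Delta_i))$ plus a network term
proportional to $(\log T)/p$. Thus neither that rate nor the removal of
per-round connectivity is new here. They use a different algorithm, based on
elimination and Laplacian gossip, and their analysis depends on algebraic
connectivity. Their split of the error into a sampling part and a consensus part
is analogous to~\eqref{eq:split} below. Peng~\cite{peng} describes the network
by a flooding time alone, for a non-stationary algorithm that forwards
source-labeled records. Neither paper analyzes UCB-SBM, and we know of no other
proof of its regret bound.

\paragraph{Single-agent Tools}
The final count is the UCB argument of Auer, Cesa-Bianchi and
Fischer~\cite{auer}. The tail bound~\eqref{eq:azuma} is the standard
Azuma--Hoeffding argument.

\section{Problem Formulation}\label{sec:form}

There are $K\ge2$ arms, $T\ge 2$ rounds and $M$ agents. As in the main theorem,
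the agents form $C$ known clusters of equal size $s=M/C$. The cluster of agent
$m$ is $c_m$.

\begin{definition}[Stochastic Block Model]
In each round $t$, distinct agents $m,j$ are adjacent in $G_t$ with probability
$p(c_m,c_j)$, independently over pairs and rounds. Each agent is its own
neighbor. We write $G=(G_1,\dots,G_T)$ and let $p_{\min}$ be the smallest edge
probability.
\end{definition}

The rewards of arm $i$ at agent $j$ are $\sigma^2$-sub-Gaussian, with a mean
$\mu_i^j\in[0,1]$ that depends on $j$ only through $c_j$. They are independent
of one another and of $G$. The global mean $\mu_i=\frac1M\sum_j\mu_i^j$ has a
unique maximizer $i^*$. Put $\Delta_i=\mu_{i^*}-\mu_i$ and
$\Delta_{\min}=\min_{i\ne i^*}\Delta_i$.

Let $n_{j,i}(t)$ be the number of pulls of arm $i$ by agent $j$ before round
$t$, let $\bar\mu_i^j(t)$ be their average reward, and let
$\nmax_i(t)=\max_j n_{j,i}(t)$. The regret is
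\[
R_T=\frac1M\sum_{j}\sum_{i}\Delta_i\,n_{j,i}(T+1).
\]

\begin{definition}[Bounded Delay]
In round $t$, the \emph{stamp} $t_{m,j}$ is the last round up to $t$ in which
$m$ and $j$ were adjacent, or $0$ if there is none. For an integer $h\ge1$ and a
burn-in length $L$, let
\[
A_h=\{\,t+1-t_{m,j}\le h\ \text{ for all } m,j \text{ and all } L\le t\le T\,\}.
\]
\end{definition}

We assume $L<T$, since otherwise $R_T\le L$ and our bounds are trivial.

\section{Heterogeneous Rewards with Known Clusters}\label{sec:het}

\subsection{Algorithm}\label{sec:alg}

We recall UCB-SBM with Rule~2. Its parameters are $L$, an exploration constant
$C_1$ and an update period $\tau\ge1$. In rounds $1,\dots,L$ all agents cycle
through the arms in the same order.

\paragraph{Transmission}
At the end of round $t$, neighbors exchange their variables indexed by $t$.

\paragraph{Information update}
At the end of round $t=L$, and of each later round $t$ divisible by $\tau$,
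agent $m$ sets
\begin{gather}
N_{m,i}(t+1)=\sum_{j\in c_m}n_{j,i}(t_{m,j}),\qquad
\hat\mu_i^m(t+1)=\frac1s\sum_{j\in c_m}\bar\mu_i^j(t_{m,j}),\label{eq:cluster}\\
\tilde\mu_i^m(t+1)=\frac{M-1}{M^2}\sum_{j=1}^M\tilde\mu_i^j(t_{m,j})
 +\frac1{M^2}\sum_{j=1}^M\hat\mu_i^j(t_{m,j}).\label{eq:global}
\end{gather}
The values are held between updates. While some $t_{m,j}\le L$, the right side
of~\eqref{eq:global} is not yet defined, and the agent uses the burn-in formula
\begin{equation}\label{eq:init}
\tilde\mu_i^m(t+1)=\frac1M\sum_{j=1}^M\bar\mu_i^j(t_{m,j}).
\end{equation}
This start-up convention is our reading. The pseudo-code of~\cite{sbm} starts
$N_{m,i}$ at the agent's own count and fills undefined values with zeros, but its
analysis (Proposition~10) uses cluster counts and burn-in averages from the
outset. The source also gives weight zero to agents not yet heard from. For
$h\le L$ there are none on $A_h$.

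The proof of the main theorem in~\cite[Proposition~29]{sbm} uses the counts
$\sum_{j\in c_m}n_{j,i}(t-\tau)$ instead of~\eqref{eq:cluster}. We call the
counts \emph{synchronous} if
\[
N_{m,i}(t)=\sum_{j\in c_m}n_{j,i}(u_t)
\]
for a nondecreasing stamp $u_t\in[t-\tau,t)$ common to all agents. This includes
the counts in that proof. It also includes~\eqref{eq:cluster} when the edge
probability within clusters is $1$, as in Theorems~3, 5 and~7 of~\cite{sbm}.

\paragraph{Arm selection}
In round $t>L$, unless a test fires, agent $m$ makes an \emph{index pull}: it
pulls an arm maximizing
\[
\tilde\mu_i^m(t)+\sqrt{C_1\ln t/N_{m,i}(t)}.
\]
We consider two versions of the test and of the forced pull that follows it.
\begin{itemize}
\item \emph{Printed step} \cite{sbm}. The variable $\tilde N_{m,i}$ starts at
$N_{m,i}(L+1)$. At each later update, $\tilde N_{m,i}(t+1)$ is the maximum of
$N_{m,i}(t)$ and the neighbors' $\tilde N_{j,i}(t)$. The test fires if
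$N_{m,i}(t)\le\tilde N_{m,i}(t)-K$ for some $i$. The agent then pulls a
uniformly random arm (in the pseudo-code) or arm $t\bmod K$ (in the text).
\item \emph{Catch-up step} \cite{gossip}. The variable $\tilde n_{m,i}$ starts
at $n_{m,i}(L+1)$. In each later round, $\tilde n_{m,i}(t+1)$ is the maximum of
$n_{m,i}(t+1)$ and the neighbors' $\tilde n_{j,i}(t)$. Fix $\theta\in(0,K]$. The
test fires if $n_{m,i}(t)\le\tilde n_{m,i}(t)-\theta$ for some $i$, and the
agent then pulls any such arm.
\end{itemize}
Under the identity $N_{m,i}=s\,n_{m,i}$ used in~\cite[Proposition~12]{sbm}, the
printed threshold corresponds to $\theta=K/s$.

\subsection{Regret Analyses}

Our basic result holds for each graph sequence separately. Put
\[
\Gamma=4K\sqrt M\,(K^2+M+2).
\]

\begin{theorem}\label{thm:path}
Let $L\ge\Gamma(h+\tau)$ and $C\cdot C_1\ge 32\sigma^2/3$. Suppose that the
agents use either
\begin{enumerate}
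\item[(a)] the catch-up step, or
\item[(b)] the printed step with synchronous counts and
$L\ge 34KC_1\ln T/(s\Delta_{\min}^2)$.
\end{enumerate}
Then for every graph sequence $G\in A_h$,
\begin{equation}\label{eq:ours}
\E[R_T\mid G]\le L+\sum_{i\ne i^*}\Delta_i
\Big(\frac CM\cdot\frac{4C_1\ln T}{\Delta_i^2}+M+1\Big).
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
The full proof is in Appendix~\ref{app:path}. The confidence intervals are valid
whenever the agents' counts are close. In case~(a), $\nmax_i$ grows only through
index pulls, and an index pull certifies that the counts are close. In case~(b),
the counts are identical up to the first sub-optimal pull after the burn-in, and
that pull is unlikely to occur.
\end{proof}

We now recall the main theorem. It takes $\epsilon,\delta\in(0,1)$, a period
$\tau=l\le M$, and
\begin{equation}\label{eq:param}
L=\Big\lceil\frac CM\max\Big\{\frac{\ln(T/2\epsilon)}{2\delta^2},
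\frac{4K\log_2T}{c_0}\Big\}\Big\rceil,\qquad C_1=8\sigma^2\kappa,
\end{equation}
where
\[
\kappa=\max\Big\{\frac{4(M+2)}{3M(1-c_0)}\Big(1-\frac{1-c_0}{2(M+2)}\Big)^2,\
\frac{(M+2)(1+4M^{-3})}{M}\Big\}
\]
and $c_0\in(0,1)$ is an unspecified constant that may depend on
$K,\Delta_{\min},M,\epsilon,\delta$. We regard $\sigma$ as
fixed.\footnote{The factor $8\sigma^2$ appears in Theorem~2 of~\cite{sbm} and is
omitted afterwards. Our proof also covers $C_1=\kappa$ if $\sigma^2\le C/8$, for
instance for rewards in $[0,1]$ and $C\ge2$.}
The theorem assumes edge probabilities of at least $f(s)$ within clusters and
$\frac{e}{e-1}f(C)/s^2$ across clusters, where
\begin{equation}\label{eq:hyp}
f(x)=\frac{(x-l-1)!}{(x-2)!}
\max\Big\{1-\frac{\delta(x-1)}{8xT},\ \Big(\frac34\Big)^{1/l}\Big\}.
\end{equation}
Its event $A'$ consists of two conditions.
\begin{itemize}
\item \emph{Delay:} some $t_0$ satisfies
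$t+1-t_{m,j}\le t_0\le c_0\min_k n_{k,i}(t+1)$ for all $t\ge L$ and all $m,j,i$.
\item \emph{Connectivity:} from round $L$ on, any $l$ consecutive graphs induced
on the clusters compose to a connected graph.
\end{itemize}
It claims, with probability $1-7\epsilon$, that
\begin{multline}\label{eq:theirs}
\E[R_T\mid A']\le L+l+\sum_{i\ne i^*}\Delta_i\Big(
\max\Big\{\frac CM\Big[\frac{4C_1\ln T}{\Delta_i^2}\Big],\,2(K^2+MK)\Big\}\\
+\frac{2\pi^2}{3\Prob(A_{\epsilon,\delta})}+K^2+(2M-1)K\Big).
\end{multline}
Here $[\,\cdot\,]$ denotes rounding and $A_{\epsilon,\delta}$ is a further graph
event, whose term we will not need.

\begin{theorem}[Main theorem of \cite{sbm}, corrected]\label{thm:main}
Let $p_{\min}\ge p_0>0$ and $\tau=l$. Choose $L$ and $C_1$ by~\eqref{eq:param},
with any
\[
0<c_0\le\frac{1}{2s\Gamma\big(l+p_0^{-1}\ln(2M^2/\epsilon)\big)}.
\]
Suppose that the agents use either (a) the catch-up step, or (b) the printed
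step with synchronous counts and $c_0\le\Delta_{\min}^2/(9C_1)$. Then there is a
graph event $A\supseteq A'$ with $\Prob(A)\ge1-\epsilon$ such that
$\E[R_T\mid A]$ and $\E[R_T\mid A']$ are both at most the right side
of~\eqref{eq:ours}. In particular, both satisfy the bound~\eqref{eq:theirs}.
\end{theorem}

\begin{proof}[Proof Sketch]
Take $A=A_h$ with $h=\lfloor L/(2\Gamma)\rfloor$ and average
Theorem~\ref{thm:path} over the graphs. Appendix~\ref{app:main} checks the
constants.
\end{proof}

\paragraph{Discussion on the assumptions}
The hypotheses~\eqref{eq:hyp} imply $p_{\min}\ge 3/(4M^2M!)$, and $\kappa\le15$
when $c_0\le1/2$. So under those hypotheses $c_0$ can be chosen as a function of
$K,M,\epsilon$ in case~(a), and of these and $\Delta_{\min}$ in case~(b). Both
choices are permitted by the main theorem. In case~(b) the burn-in does all the
exploration. Case~(a) needs no knowledge of the gaps.

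The original argument also needs a small $c_0$. Each step of the induction
in~\cite[Proposition~10]{sbm} multiplies the variance proxy by
$(M-1)^2(M+2)/(M^3(1-c_0))$, which is below $1$ only if $c_0<3/M^2$.

\paragraph{Discussion on the regret}
As in~\cite{sbm}, writing the bound as $O(C\log T/M)$ suppresses the dependence
of $L$ on $c_0$, and hence on $M$. We make no claim that $L$ is of this order
uniformly in $M$. The proof never uses equality of means within a cluster. With
the smaller constant $C_1=32\sigma^2/(3C)$, the logarithmic term
in~\eqref{eq:ours} becomes $\sum_{i\ne i^*}128\sigma^2\ln T/(3M\Delta_i)$, the
order obtained in~\cite{gse}.

\medskip
The next result shows that the printed statement needs both corrections.

\begin{proposition}\label{prop:false}
Let $K=2$, $C=s=4$ and $\tau=l=2$, with edge probability $3/4$ within clusters
and $1/2$ across clusters. The hypotheses~\eqref{eq:hyp} hold for every $T$. For
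fixed reward distributions and any $L=o(T)$, as $T\to\infty$:
\begin{enumerate}
\item[(i)] $\Prob(A')\to0$;
\item[(ii)] with the printed step and the counts~\eqref{eq:cluster},
$\Prob(R_T\ge cT)\to1$ for some $c>0$.
\end{enumerate}
\end{proposition}

By (ii), that version has linear expected regret on every event whose
probability is bounded away from zero. The proof is in Appendix~\ref{app:false}.

\section{Conclusion and Future Work}\label{sec:con}

The regret inequality for UCB-SBM follows from bounded delay, equal totals of
pulls and one martingale tail bound. Our burn-in grows like
$(\log T)/p_{\min}$ because it absorbs the longest delay over the whole horizon.
It would be interesting to obtain the same leading term with a burn-in
independent of $T$.

\appendix

\section{Proof of Theorems}\label{app:proof}

\subsection{Proof of Theorem~\ref{thm:path}}\label{app:path}

Fix $G\in A_h$. All probabilities are conditional on $G$, so the stamps are
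deterministic. Put
\[
D=h+\tau\ge2,\qquad B=(K^2+M+2)D,\qquad b=\frac{3L}{4K}.
\]
The hypothesis $L\ge\Gamma D$ says that $b\ge3\sqrt M\,B$.

A value of $N$, $\hat\mu$ or $\tilde\mu$ held in round $t>L$ was computed at
most $\tau$ rounds earlier. By the definition of $A_h$, every stamp $u$ that it
uses satisfies
\begin{equation}\label{eq:stamp}
t-D<u<t .
\end{equation}
The same is true of synchronous counts. In particular $u>L+1-D$, and for such
$u$ the burn-in gives
\begin{equation}\label{eq:b}
n_{j,i}(u)\ge\lfloor (L+1-D)/K\rfloor\ge L/K-D\ge b .
\end{equation}

\paragraph{Information delay}
Call round $t$ \emph{balanced} if $\nmax_i(t)-n_{j,i}(t)\le K^2D$ for all $i,j$.

\begin{lemma}\label{lem:bal}
Under the catch-up step, every round in which some agent makes an index pull is
balanced.
\end{lemma}

\begin{proof}
Let $m$ make an index pull in round $t$. Each agent $j$ was adjacent to $m$ in
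some round $u\in[t-h,t)$, so $\tilde n_{m,i}(t)\ge n_{j,i}(u)\ge n_{j,i}(t)-D$.
(If $u\le L$, use $n_{j,i}(u)=n_{m,i}(u)$.) The test of $m$ does not fire, so
$\nmax_i(t)-n_{m,i}(t)\le K+D$ for every arm $i$. All agents have made $t-1$
pulls. Hence for every $j$,
\[
\sum_i\big(\nmax_i(t)-n_{j,i}(t)\big)=\sum_i\big(\nmax_i(t)-n_{m,i}(t)\big)
\le K(K+D)\le K^2D .
\]
Each term on the left is nonnegative.
\end{proof}

\paragraph{Weights of the estimator}

\begin{lemma}\label{lem:w}
For every $m$ and $t>L$ there are deterministic weights $w_{j,u}\ge0$, indexed
by agents $j$ and rounds $L+1-D<u<t$, such that
\[
\tilde\mu_i^m(t)=\sum_{j,u}w_{j,u}\,\bar\mu_i^j(u),\qquad
\sum_u w_{j,u}=\frac1M\ \text{ for each } j,\qquad
\sum_{j,u}w_{j,u}(t-u)\le(M+1)D .
\]
\end{lemma}

\begin{proof}
Call the last sum the mean age, and induct on $t$. For~\eqref{eq:init} the claim
follows from~\eqref{eq:stamp}. Formula~\eqref{eq:global} mixes two averages,
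with coefficients $1-1/M$ and $1/M$. By induction, the average of the
$\tilde\mu^j_i$ gives each agent weight $1/M$ and has mean age at most
$D+(M+1)D$. The average of the $\hat\mu^j_i$ gives each agent weight
$s\cdot\frac1{Ms}=\frac1M$ and has mean age at most $2D$. Finally,
$(1-\frac1M)(M+2)D+\frac2MD=(M+1)D$.
\end{proof}

Below we use only the bound $(M+2)D$. The proof therefore also applies if the
index uses a cluster average of values $\tilde\mu_i^j(u)$ with $u$ as
in~\eqref{eq:stamp}, as in~\cite[Proposition~29]{sbm}.

\paragraph{Concentration inequality}

\begin{lemma}\label{lem:conc}
Under either step, for all $m$, $i$, $t>L$ and $x>0$,
\[
\Prob\Big(t\text{ is balanced and }
|\tilde\mu_i^m(t)-\mu_i|>\sqrt{C_1x/N_{m,i}(t)}\Big)\le2(M+1)\,t\,e^{-3x}.
\]
\end{lemma}

\begin{proof}
Let $y=3x$, and let $\xi_{j,r}$ be the centered reward of arm $i$ at agent $j$
in round $r<t$. Suppose that the coefficients $v_{j,r}$ are determined before
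the rewards of round $r$ are drawn. Conditioning round by round shows that
$\exp(\lambda\sum v_{j,r}\xi_{j,r}-\frac12\lambda^2\sigma^2\sum v_{j,r}^2)$ has
mean at most $1$. For fixed $k>0$, Markov's inequality with
$\lambda=\pm\sqrt{2y/k}/\sigma$ gives
\begin{equation}\label{eq:azuma}
\Prob\Big(\Big|\sum v_{j,r}\xi_{j,r}\Big|>\sigma\sqrt{2ky}
\ \text{ and }\ \sum v_{j,r}^2\le k\Big)\le2e^{-y}.
\end{equation}
Write $n=\nmax_i(t)$ and $\eta_j(u)=\bar\mu_i^j(u)-\mu_i^j$. By
Lemma~\ref{lem:w},
\begin{equation}\label{eq:split}
n\big(\tilde\mu_i^m(t)-\mu_i\big)
=\underbrace{\sum_{j,u}w_{j,u}\,n_{j,i}(u)\,\eta_j(u)}_{Z}
+\underbrace{\sum_{j,u}w_{j,u}\big(n-n_{j,i}(u)\big)\eta_j(u)}_{Y}.
\end{equation}

The first term is $Z=\sum v_{j,r}\xi_{j,r}$ with
$v_{j,r}=\mathbf 1\{j\text{ pulls }i\text{ in round }r\}\sum_{u>r}w_{j,u}$.
These coefficients lie in $[0,1/M]$ and at most $Mn$ of them are nonzero, so
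$\sum v_{j,r}^2\le n/M$. Apply~\eqref{eq:azuma} for $k=1/M,\dots,t/M$. Outside
an event of probability $2te^{-y}$,
\[
|Z|\le\sigma\sqrt{2ny/M}.
\]

For the second term, apply~\eqref{eq:azuma} for each agent $j$ and each integer
$k\le t$, taking as coefficients the indicators of the first $k$ pulls of $i$ by
$j$. Outside an event of probability $2Mte^{-y}$, every $\eta_j(u)$
in~\eqref{eq:split} satisfies
$|\eta_j(u)|\le\sigma\sqrt{2y/n_{j,i}(u)}\le\sigma\sqrt{2y/b}$,
by~\eqref{eq:b}. If $t$ is balanced, then $0\le n-n_{j,i}(u)\le K^2D+(t-u)$, and
the $w$-average of the right side is at most $B$. Since $B\le b/(3\sqrt M)$ and
$b\le n$,
\[
|Y|\le B\sigma\sqrt{2y/b}\le\tfrac13\,\sigma\sqrt{2ny/M}.
\]

Add the two bounds and divide by $n$. Using $32\sigma^2/3\le C\cdot C_1$ and
$N_{m,i}(t)\le sn$,
\[
|\tilde\mu_i^m(t)-\mu_i|\le\sqrt{\frac{32\sigma^2x}{3Mn}}
\le\sqrt{\frac{C_1x}{sn}}\le\sqrt{\frac{C_1x}{N_{m,i}(t)}}.\qedhere
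\]
\end{proof}

\paragraph{Number of pulls of sub-optimal arms: case (a)}
Fix $i\ne i^*$ and let $U_i=4C_1\ln T/(s\Delta_i^2)$. Call round $t>L$
\emph{bad} if the event of Lemma~\ref{lem:conc} with $x=\ln t$ occurs for some
agent and for arm $i$ or $i^*$. The number $W_i$ of bad rounds satisfies
\[
\E W_i\le\sum_{t>L}\frac{4M(M+1)}{t^2}\le\frac{4M(M+1)}L\le M .
\]
A forced pull of $i$ is made by an agent with
$n_{m,i}(t)<\tilde n_{m,i}(t)\le\nmax_i(t)$, so it cannot raise $\nmax_i$. Thus
if $\nmax_i$ rises in round $t>L$, some agent $m$ makes an index pull of $i$,
and $t$ is balanced by Lemma~\ref{lem:bal}. If $t$ is not bad, comparing the
indices of $i$ and $i^*$ gives
\[
\mu_i+2\sqrt{C_1\ln t/N_{m,i}(t)}\ge\mu_{i^*},
\qquad\text{so}\qquad N_{m,i}(t)\le sU_i .
\]
Balance and~\eqref{eq:stamp} give $N_{m,i}(t)\ge s(\nmax_i(t)-K^2D-D)$.
Therefore $\nmax_i(t+1)\le U_i+B\le U_i+L/K$.

The count $\nmax_i$ is at most $L/K+1$ after the burn-in and rises by at most
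one per round. It follows that
\[
\nmax_i(T+1)\le L/K+1+U_i+W_i .
\]
Now $R_T\le\sum_{i\ne i^*}\Delta_i\nmax_i(T+1)$ and $\sum_i\Delta_i\le K$.
Taking expectations proves~\eqref{eq:ours}.

\paragraph{Number of pulls of sub-optimal arms: case (b)}
Let $\rho=\sqrt{C_1\ln T/(sb)}$. The extra condition on $L$ gives
$5\rho<\Delta_{\min}$. Suppose that a sub-optimal arm is pulled after the
burn-in. Let $t$ be the first such round, with agent $m$ pulling $i\ne i^*$.

Before round $t$ all agents made identical pulls, so $t$ is balanced. Up to
round $t$ the synchronous counts agree across agents and are nondecreasing.
Hence $\tilde N\le N$, no test fires, and the pull is an index pull.
By~\eqref{eq:b} all cluster counts are at least $sb$, so every bonus is at most
$\rho$. If the estimates of both $i$ and $i^*$ were accurate to within $2\rho$,
we would have $\Delta_i\le5\rho$, which is false.

So the event of Lemma~\ref{lem:conc} with $x=4\ln T$ occurs for some round,
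agent and arm. This has probability at most $TMK\cdot2(M+1)T^{-11}\le1/T$,
because $T>L\ge2K(M+1)$. Hence $\E[R_T\mid G]\le L+\max_i\Delta_i$, which
implies~\eqref{eq:ours}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $h=\lfloor L/(2\Gamma)\rfloor$ and $A=A_h$. From $L\ge4K\log_2T/(sc_0)$ and
the bound on $c_0$,
\[
h\ge\big(l+p_0^{-1}\ln(2M^2/\epsilon)\big)\log_2T
\ge l+p_0^{-1}\ln(M^2T/\epsilon).
\]
A given pair of agents is non-adjacent in $h$ given rounds with probability at
most $e^{-p_0h}$. Hence $\Prob(A^c)\le M^2Te^{-p_0h}\le\epsilon$.

Pull counts are nondecreasing, and they are deterministic through the burn-in.
So the upper constraint on $t_0$ in $A'$ is just
$t_0\le c_0\min_{k,i}n_{k,i}(L+1)$. Thus $A'$ is determined by $G$. It forces
$t_0\le c_0L\le L/(2\Gamma)$, so $A'\subseteq A$.

It remains to check the hypotheses of Theorem~\ref{thm:path}. Since $h\ge l=\tau$,
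we have $\Gamma(h+\tau)\le2\Gamma h\le L$. The inequality $(1-z)^2\ge1-2z$ gives
$\kappa\ge4/3$, so $C_1\ge32\sigma^2/3$. In case~(b),
$L\ge4K\ln T/(sc_0)\ge36KC_1\ln T/(s\Delta_{\min}^2)$. Now
average~\eqref{eq:ours} over $G\in A$ or over $G\in A'$. The result
implies~\eqref{eq:theirs}, because rounding costs at most $1$ and
$M+2\le K^2+(2M-1)K$. \qed

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

For $l=2$ we have $f(4)\le1/2$, so the hypotheses hold.

(i) Split the rounds after $L$ into consecutive pairs. Independently, each pair
has a fixed positive probability of containing no edge between different
clusters. One such pair violates the connectivity condition. The number of pairs
tends to infinity, so $\Prob(A')\to0$.

(ii) Let agents $1,2,3$ belong to one cluster. Take disjoint consecutive blocks
of rounds $r_0+1,\dots,r_0+22$, with $r_0\ge L$ even. Independently, each block
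has a fixed positive probability that all its graphs are complete except for the
missing edge $\{1,2\}$. In such a block put $r=r_0+20$. Since
$\sum_in_{j,i}(u)=u-1$ for $u\ge1$, the updates in rounds $r$ and $r-4$ give
\[
\sum_iN_{1,i}(r+1)\le3(r-1)+r_0=4r-23,\qquad \sum_iN_{3,i}(r-3)=4r-20 .
\]
The values $N_{3,i}(r-3)$ enter $\tilde N_{3,i}$ at the update in round $r-2$,
and then $\tilde N_{1,i}$ at the update in round $r$. So
\[
\sum_i\big(\tilde N_{1,i}(r+1)-N_{1,i}(r+1)\big)\ge3,
\]
and one of the two terms is at least $2=K$. The test of agent $1$ therefore
fires in rounds $r+1$ and $r+2$. In these two rounds the agent pulls the
sub-optimal arm surely if it plays $t\bmod K$. If it plays uniformly, it does so
with probability $3/4$, independently across blocks. There are $(1-o(1))T/22$
blocks, and each such pull adds $\Delta_{\min}/M$ to $R_T$. The law of large
numbers completes the proof. \qed

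\end{document}
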